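# Minimizing Cumulant Crosstalk in Mixtures With Arbitrary Rank Is Graph Partitioning, up to Constant Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**—A mixture with more sources than sensors can seldom be split exactly into independent groups of outputs, so one wants the separation with the least crosstalk. We study this problem for real mixtures, square separation matrices with white outputs, and crosstalk measured by fourth-order cross-cumulants. The mixing matrix and the number of sources are arbitrary. When the cross-cumulants are squared, the signs of the kurtoses are arbitrary too. From the cumulants of $m$ whitened observations we construct, in polynomial time, a bank of $O(m^4)$ filters and a weighted graph on it. Separations of the mixture and partitions of the graph convert into each other with the loss of an absolute constant factor, apart from an arbitrarily small additive tolerance. A higher-order Cheeger inequality follows, with constants independent of the numbers of sensors and sources. Up to the same tolerance, the least crosstalk between two groups can be approximated blindly within $O(\sqrt{\log m})$, and the global minimum of the JADE cost within an absolute constant, in polynomial time. Conversely, graph conductance reduces to the two-group problem.

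**Index Terms**—Blind source separation, Cheeger inequality, cumulants, graph partitioning, ill-conditioned case, optimal partition.

## I. INTRODUCTION

Consider the instantaneous mixture

$$x=As=\sum_{k=1}^n a_ks_k, \tag{1}$$

where the real sources $s_k$ are independent, with zero mean, unit variance and finite kurtoses $\kappa_k$. Neither $A$ nor $n$ is known, and $n$ may be far larger than the rank $m$ of $A$. Gaussian noise is counted among the sources. The separation model is

$$y=Bx. \tag{2}$$

When $n>m$, one asks for groups of outputs that contain disjoint sets of sources. Cao and Liu [2] and Li and Wang [3] gave rank conditions for such separations. Liu, Hu and Zhang [1] characterized simultaneous separation by a nonsingular $B$, related it to a unique optimal partition, and gave a gradient method for sources whose kurtoses share one sign.

These conditions are exact, and they are fragile. For $n>m$, an arbitrarily small generic change of $A$ destroys every separation by a nonsingular matrix. The practical question is therefore quantitative: how little crosstalk can a given mixture be left with, and can a nearly best $B$ be found blindly?

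Earlier work offers four approaches.

1. One may first estimate $A$ [4]–[6]. This needs conditions on its columns. For large $n$, the fourth-order cumulants do not even determine $A$.
2. One may minimize a sum of squared cross-cumulants by local search, as in the joint approximate diagonalization of eigenmatrices (JADE) [7], Comon's method [8] and their block versions [9]. We know of no bound on how far the result can be from the global minimum on general data.
3. One may run independent component analysis and cluster the outputs by their remaining dependence [10]. This is justified for exactly independent groups under further assumptions [11].
4. One may split the space along a matrix that almost commutes with the cumulant matrices [12]. Hastings's inequality for quantum expanders [13] indicates what this achieves for two groups: crosstalk of order $\sqrt\phi$ when the optimum is $\phi$. The ratio of this bound to the optimum is unbounded as $\phi\to0$.

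We show that the third approach becomes valid for every mixture if its $m$ filters are replaced by a suitable redundant bank. One bank, computed without estimating $A$, represents all good separations at once (Theorem 1). Minimizing crosstalk then becomes graph partitioning (Theorem 2), and the results of [14]–[17] carry over (Theorems 3 and 4). The bank also yields a constant-factor approximation to the global minimum of the JADE cost. To our knowledge, no constant or polylogarithmic ratio was known for these problems on general data. Theorem 5 gives the reduction in the opposite direction.

Several ideas come from other subjects. The proof of Theorem 1 uses the Kesten–Stigum estimator for branching processes [18], which tolerates heavy noise at the leaves of a tree [19]. The theorem is a quantitative relative of the no-broadcasting theorem of quantum theory [20]. A third tensor factor was used to force approximate commutation in [21], with a loss that grows with the number of matrices involved. Here there is no such growth. Our orthogonalization lemma adapts an argument of de la Salle [22].

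Section II defines crosstalk. Section III constructs the graph of a mixture. Section IV derives the separation method and its guarantees. Section V gives examples, and Section VI concludes. Two longer proofs are in the Appendix.

## II. COST FUNCTIONS AND CROSSTALK

We whiten $x$ on its range, so that $AA^T=I$. Groups without common sources are uncorrelated, so we take $B$ orthogonal. Let $T_{ijkh}=\operatorname{Cum}(x_i,x_j,x_k,x_h)$, that is, $T=\sum_k\kappa_ka_k^{\otimes4}$. We project away the directions $u$ with $T(u,\cdot,\cdot,\cdot)=0$ and write $m\ge2$ for the remaining dimension.

A *group* of outputs is identified with the nonzero orthogonal projector $P$ onto the span of its rows of $B$.

*Definition 1:* A *cost matrix* is a positive semidefinite matrix $\sigma$ on $(\mathbb R^m)^{\otimes3}$ that has trace one and commutes with the permutations of the three factors. For symmetric $m\times m$ matrices $X,Y$, put

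$$\beta(X,Y)=\operatorname{tr}[\sigma(X\otimes Y\otimes I)].$$

Define the symmetric matrix $\rho$ by $\operatorname{tr}(\rho X)=\beta(X,I)$. We require $\rho\succ0$.

*Definition 2:* For $0\preceq X\preceq I$, let

$$\operatorname{vol}(X)=\beta(X,I),\qquad \operatorname{cut}(X)=\beta(X,I-X).$$

The *crosstalk* of $X\ne0$ is $\phi(X)=\operatorname{cut}(X)/\operatorname{vol}(X)\in[0,1]$. For $l\le m$, and for an orthogonal $B$ with rows $b_i^T$, set

$$\phi_l=\min_{P_1,\dots,P_l}\max_i\phi(P_i),\qquad J(B)=\sum_{i=1}^m\operatorname{cut}(b_ib_i^T), \tag{3}$$

where the minimum is over mutually orthogonal groups.

Theorems 1–4 hold for every cost matrix. Two choices are of main interest.

**Cost A (arbitrary kurtoses).** Take $\sigma\propto\sum_hT_hT_h^T$, where $T_h=T(\cdot,\cdot,\cdot,e_h)$ is read as a vector. If $P$ corresponds to the outputs with indices in $\mathcal I$, then

$$\operatorname{cut}(P)=\frac1{\|T\|_F^2}\sum_{i\in \mathcal I,\ j\notin \mathcal I}\ \sum_{k,h}\operatorname{Cum}^2(y_i,y_j,y_k,y_h). \tag{4}$$

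Thus $J$ is the normalized JADE cost [7]. The normalized sum of all squared cross-cumulants [8] lies between $J$ and $2J$. Only the symmetry of $T$ is used, so Cost A also applies to sample cumulants and to data that do not follow (1).

**Cost B (kurtoses of one sign, as in [1]).** Take $\sigma\propto\sum_k|\kappa_k|\,|a_k|^{-2}(a_ka_k^T)^{\otimes3}$, summed over the nonzero columns. Then

$$\phi(P)=\frac{\sum_k|\kappa_k|\,|Pa_k|^2\,|(I-P)a_k|^2}{\sum_k|\kappa_k|\,|Pa_k|^2\,|a_k|^2}. \tag{5}$$

This is a weighted average, over the sources heard in the group, of the fraction of their power that leaks outside it.

*Remark 1:* The matrix $\sigma$ of Cost B is not observable, but $\beta(X,Y)\propto\pm\sum T_{ijkh}X_{ij}Y_{kh}$ is. Any cost matrix with the same $\beta$ serves, and finding one is a semidefinite program, as in [23]. Solving it to accuracy $\eta$ changes each crosstalk by $O(\eta/\lambda_{\min}(\rho))$. This is absorbed in the tolerance $\delta$ below, in time that is also polynomial in $\log(1/\lambda_{\min}(\rho))$.

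*Remark 2:* Let $\Theta$ be the matrix of squared cosines between the nonzero columns of $A$. For Cost A,

$$\|T\|_F^2\operatorname{cut}(P)=\sum_{k,k'}\Theta_{kk'}\,\xi_k^T\xi_{k'},\qquad \xi_k=\kappa_k|a_k|^2\,Pa_k\otimes(I-P)a_k.$$

This lies between $\lambda_{\min}(\Theta)$ and $\lambda_{\max}(\Theta)$ times the leakage $\sum_k|\xi_k|^2$. If $\Theta$ is singular, kurtoses of opposite signs can cancel, and a zero cut need not mean separation.

A different cost matrix removes this defect. Let $\tau$ be the third derivative tensor of the logarithm of the characteristic function of $x$, and take $\sigma\propto\operatorname{Re}\int\tau\tau^*$ over a small ball about zero. If $\operatorname{cut}(P)=0$, $Pu=u$ and $Pv=0$, then the joint characteristic function of $u^Tx$ and $v^Tx$ factors near zero. Adding to them two independent variables whose characteristic functions have small support makes them independent. By the Darmois–Skitovich theorem (see [8]), every non-Gaussian source then has $Pa_k\in\{0,a_k\}$.

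We need some further notation. A *resolution* is a finite family of positive semidefinite matrices with sum $I$. For three resolutions, the numbers $\operatorname{tr}[\sigma(X_a\otimes Y_b\otimes Z_c)]$ form a probability distribution. We say that the labels $(a,b,c)$ are *drawn* from these resolutions. By symmetry, the law of each pair of labels is given by $\beta$. For $0\preceq X,Y\preceq I$, put

$$\Delta(X,Y)=\beta(X,I-Y)+\beta(I-X,Y).$$

*Lemma 1:* The function $\Delta$ satisfies the triangle inequality. Each of $\operatorname{cut}(X)$, $\operatorname{cut}(Y)$ and $|\operatorname{vol}(X)-\operatorname{vol}(Y)|$ is at most $\Delta(X,Y)$.

*Proof:* Draw three bits from $(X,I-X)$, $(Y,I-Y)$ and $(Z,I-Z)$. The values of $\Delta$ are the probabilities that two of the bits differ. This gives the triangle inequality and the bound on the volumes. Finally, $2\operatorname{cut}(X)=\Delta(X,X)\le2\Delta(X,Y)$. ∎

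Give the symmetric matrices the inner product $\langle X,Y\rangle=\operatorname{tr}(\rho XY)$, with norm $\|\cdot\|$. Define a self-adjoint operator $K$ by $\langle X,KY\rangle=\beta(X,Y)$. Writing $M^{(j)}$ for $M$ acting on the $j$th factor, put

$$\mathcal E(M)=\langle M,M-KM\rangle=\tfrac12\operatorname{tr}[\sigma(M^{(1)}-M^{(2)})^2]\ge0. \tag{6}$$

Let $0=\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $1-K$. For Costs A and B they are computed directly from $T$.

Running times count exact arithmetic operations and eigendecompositions, with $\sigma$ given. The letter $C$ denotes an absolute constant, and $C_\epsilon$ a constant that depends only on $\epsilon$.

## III. THE GRAPH OF A MIXTURE

*Definition 3:* A *filter bank* is a family of nonzero vectors $v_1,\dots,v_N$ such that the matrices $V_z=v_zv_z^T$ form a resolution. Its *graph* $G$ has weights $w_{zz'}=\beta(V_z,V_{z'})$, loops included.

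For Cost A, $w_{zz'}\propto\sum_{k,h}\operatorname{Cum}^2(v_z^Tx,v_{z'}^Tx,x_k,x_h)$. In general, vertex $z$ has degree $p_z=v_z^T\rho v_z>0$. For a vertex set $S$, put $V_S=\sum_{z\in S}V_z$. Then $\operatorname{vol}(V_S)$, $\operatorname{cut}(V_S)$ and $\phi(V_S)$ are the usual volume, cut and conductance of $S$. We write $\phi_l(G)$ for the least possible maximum conductance of $l$ disjoint nonempty sets.

Let $M$ be symmetric. Draw an eigenvalue $t$ from its spectral resolution and a vertex $z$ from the bank. For any real function $f$ on the vertices,

$$\mathbb E(t-f(z))^2=\|M\|^2-2\beta\Big(M,\sum_zf(z)V_z\Big)+\sum_zp_zf(z)^2. \tag{7}$$

The minimizer is $f_M(z)=\beta(M,V_z)/p_z$, and the minimum is

$$e(M)=\|M\|^2-\sum_zp_zf_M(z)^2. \tag{8}$$

Thus $e(M)$ measures how much of $M$ the bank misses. The next theorem is the central result.

*Theorem 1:* For every cost matrix and every $\delta\in(0,1)$, one can compute deterministically, in time polynomial in $m$ and $\log(1/\delta)$, a filter bank with $N\le\binom{m+3}4$ such that

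$$e(M)\le5\,\mathcal E(M)+\delta\|M\|^2\qquad\text{for all symmetric }M. \tag{9}$$

*Proof:* We first define a product of symmetric matrices. Let $\Psi(X,Y)$ be the symmetric matrix with $\operatorname{tr}[M\Psi(X,Y)]=\operatorname{tr}[\sigma(M\otimes X\otimes Y)]$ for all symmetric $M$. Put

$$X*Y=2\int_0^\infty e^{-r\rho}\,\Psi(X,Y)\,e^{-r\rho}\,dr.$$

This is the solution $Z$ of the Lyapunov equation $\rho Z+Z\rho=2\Psi(X,Y)$. Hence

$$\langle M,X*Y\rangle=\operatorname{tr}[\sigma(M\otimes X\otimes Y)]. \tag{10}$$

The product is bilinear and commutative, with $Y*I=KY$ and $I*I=I$. If $X,Y\succeq0$, then $\Psi(X,Y)\succeq0$, and the integral shows that $X*Y\succeq0$.

For a bank and a symmetric matrix $Y$, let

$$\Gamma(Y)=\min\Big\{\sum_zp_zf(z)^2:\ \sum_zf(z)V_z=Y\Big\},$$

with $\Gamma(Y)=\infty$ if no such $f$ exists. We follow $\Gamma$ through three operations.

*Start.* In an orthonormal eigenbasis $e_i$ of $\rho$, take the vectors $e_i/\sqrt m$ and $(e_i\pm e_j)/\sqrt{2m}$ for $i<j$. They form a bank. Assigning them the values $mY_{ii}$ and $\pm mY_{ij}$ represents $Y$, and gives

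$$\Gamma(Y)\le m\sum_i\rho_{ii}Y_{ii}^2+m\sum_{i<j}(\rho_{ii}+\rho_{jj})Y_{ij}^2=m\|Y\|^2. \tag{11}$$

*Doubling.* The matrices $V_z*V_{z'}$, over all ordered pairs, form a resolution. Split each into rank-one pieces to obtain a new bank. By (10), the pieces of $V_z*V_{z'}$ have total degree $w_{zz'}$.

Suppose that $f$ represents $Y$ in the old bank. Give these pieces the value $(f(z)+f(z'))/2$. The new function represents $(Y*I+I*Y)/2=KY$, and its mean square is

$$\tfrac14\sum_{z,z'}w_{zz'}(f(z)+f(z'))^2=\tfrac12\sum_zp_zf(z)^2+\tfrac12\beta(Y,Y).$$

Therefore

$$\Gamma_{\rm new}(KY)\le\tfrac12\Gamma_{\rm old}(Y)+\tfrac12\langle Y,KY\rangle. \tag{12}$$

*Pruning.* By least-squares duality,

$$\Gamma(Y)=\sup_M\Big\{2\operatorname{tr}(MY)-\sum_z(v_z^TMv_z)^2/p_z\Big\}.$$

So $\Gamma$ depends only on the symmetric tensor $F=\sum_zv_z^{\otimes4}/p_z$. The same is true of $\sum_zV_z$, which is the contraction of $F$ with $\rho$.

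Replacing $v_z$ by $\sqrt{c_z}\,v_z$ multiplies its term in $F$ by $c_z$. By Carathéodory's theorem for cones, Gaussian elimination finds numbers $c_z\ge0$ that preserve $F$, with at most $\binom{m+3}4$ of them nonzero. Rescaling and deleting the zero vectors leaves a bank with the same $\Gamma$.

Now alternate doubling and pruning, and let $\Gamma_r$ belong to the bank after $r$ rounds. Let $\mathcal H$ be spanned by the eigenvectors of $K$ with eigenvalues $\mu\ge3/4$. By (6), $\mu\le1$. We claim that, for $Y\in\mathcal H$,

$$\Gamma_r(Y)\le\langle Y,q_r(K)Y\rangle,\qquad q_r(\mu)=\frac{\mu}{2\mu^2-1}+\frac m{(2\mu^2)^r}. \tag{13}$$

For $r=0$ this follows from (11). For the induction step, apply (12) to $K^{-1}Y\in\mathcal H$ and use the identity $(q_r(\mu)+\mu)/(2\mu^2)=q_{r+1}(\mu)$.

Stop when $m(8/9)^r\le\delta$. Since $2\mu^2\ge9/8$, the last term of $q_r$ is then at most $\delta$. Given $M$, let $M_{\mathcal H}$ be its projection onto $\mathcal H$, and put $Y=(2K^2-1)M_{\mathcal H}$. By (7) and (13),

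$$e(M)\le\|M\|^2-2\langle M,KY\rangle+\langle Y,q_r(K)Y\rangle.$$

The right side is a quadratic form in $M$ that is diagonal in an eigenbasis of $K$. For $\mu<3/4$, its coefficient is $1\le4(1-\mu)$. For $\mu\ge3/4$, its coefficient is at most

$$1-\mu(2\mu^2-1)+\delta=(1-\mu)(1+2\mu+2\mu^2)+\delta\le5(1-\mu)+\delta.$$

This proves (9). There are $O(\log(m/\delta))$ rounds, each of polynomial cost. ∎

*Remark 3:* The dimension enters only through the factor $m$ in (11), and doubling removes it geometrically. The condition $2\mu^2>1$ is the Kesten–Stigum threshold of a binary tree. The Lyapunov equation makes $K$ self-adjoint while preserving positivity, so the condition number of $\rho$ does not enter.

From now on, $G$ is the graph of the bank of Theorem 1. By Lemma 1, a bound on $\Delta(P,V_S)$ says that $P$ and $S$ both have small cuts and have nearly the same volume.

*Theorem 2:* Let $\omega_1,\dots,\omega_l\ge0$ be arbitrary weights, and let $C_0=2784$.

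1) For mutually orthogonal groups $P_1,\dots,P_l$, the sets $S_i=\{z:f_{P_i}(z)>1/2\}$ are disjoint, and

$$\Delta(P_i,V_{S_i})\le2e(P_i)\le10\operatorname{cut}(P_i)+2\delta\operatorname{vol}(P_i). \tag{14}$$

If $\sum_iP_i=I$, there is also a partition of all the vertices that satisfies the $\omega$-weighted sum of these inequalities.

2) For every partition $S_1,\dots,S_l$ of the vertices, one can compute in polynomial time orthogonal projectors $P_i$, possibly zero, with sum $I$ and

$$\sum_i\omega_i\,\Delta(P_i,V_{S_i})\le C_0\sum_i\omega_i\operatorname{cut}(V_{S_i}). \tag{15}$$

*Proof:* See the Appendix.

*Corollary 1:*

1) If $20\phi_l+4\delta\le1$, then $\phi_l(G)\le20\phi_l+4\delta$.

2) Suppose $r$ disjoint nonempty vertex sets have conductance at most $\psi$, and let $0<\epsilon\le1$ with $2C_0\psi\le\epsilon$. Then one can compute more than $(1-\epsilon)r$ mutually orthogonal groups with crosstalk at most $2C_0\psi/\epsilon$.

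*Proof:* For 1), apply (14) to optimal groups. Lemma 1 gives $\operatorname{vol}(V_{S_i})\ge\operatorname{vol}(P_i)/2$ and $\operatorname{cut}(V_{S_i})\le(10\phi_l+2\delta)\operatorname{vol}(P_i)$.

For 2), use (15) with $\omega_i=1/\operatorname{vol}(V_{S_i})$, and give the set of remaining vertices weight zero. Fewer than $\epsilon r$ indices have $\omega_i\Delta(P_i,V_{S_i})>C_0\psi/\epsilon$. For each of the others, Lemma 1 gives $\operatorname{vol}(P_i)\ge\operatorname{vol}(V_{S_i})/2>0$ and $\phi(P_i)\le2C_0\psi/\epsilon$. ∎

## IV. SEPARATION METHOD AND ITS GUARANTEES

We use three known results. Consider a weighted graph $G$ on $N$ vertices, with normalized Laplacian eigenvalues $\nu_1\le\nu_2\le\cdots$. Let $2\le l\le N$ and fix $\epsilon\in(0,1)$. Each of the following can be found in randomized polynomial time.

- **(G1)** Two disjoint sets of conductance at most $C\sqrt{\log N}\,\phi_2(G)$ [14].
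- **(G2)** At least $(1-\epsilon)l$ disjoint sets whose conductance is at most $C_\epsilon\sqrt{\log N\log l}$ times the least maximum conductance of a partition into $l$ nonempty parts [15].
- **(G3)** At least $(1-\epsilon)l$ disjoint sets of conductance at most $C_\epsilon\sqrt{\nu_l\log l}$, and also $l$ disjoint sets of conductance at most $Cl^2\sqrt{\nu_l}$ ([16]; see also [17]).

The first consequence replaces the exact rank conditions by a quantitative test. The number of groups that can be nearly separated is read from the number of small eigenvalues.

*Theorem 3:* For every cost matrix, $2\le l\le m$ and $\epsilon\in(0,1)$,

$$\frac{\lambda_l}2\le\phi_l\le Cl^3\sqrt{\lambda_l},\qquad \phi_{\lceil(1-\epsilon)l\rceil}\le C_\epsilon\sqrt{\lambda_l\log l}. \tag{16}$$

*Proof:* Let $P_1,\dots,P_l$ be optimal. Put $P_0=I-\sum_{i\ge1}P_i$ and $M=\sum c_iP_i$, with $c_0=0$. Drawing two labels $i,j$ from this resolution gives

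$$\mathcal E(M)=\tfrac12\mathbb E(c_i-c_j)^2\le2\sum_ic_i^2\operatorname{cut}(P_i)\le2\phi_l\|M\|^2.$$

These matrices form a space of dimension $l$, so $\lambda_l\le2\phi_l$.

For the upper bounds we may assume $\lambda_l<1/10$, since crosstalk never exceeds one. Choose $\delta$ so that $\eta=5\lambda_l+\delta\le1/2$. Let $M$ lie in the span of the first $l$ eigenvectors of $1-K$. Then $e(M)\le\eta\|M\|^2$, and (8) gives $\sum_zp_zf_M(z)^2\ge\|M\|^2/2$. In particular, the linear map $M\mapsto f_M$ is injective on this span.

Draw an eigenvalue $t$ of $M$ together with two vertices $z,z'$. Then

$$\tfrac12\mathbb E(f_M(z)-f_M(z'))^2\le\mathbb E(f_M(z)-t)^2+\mathbb E(t-f_M(z'))^2=2e(M).$$

The min–max principle gives $\nu_l\le4\eta$.

Now apply (G3) and Corollary 1, part 2). For the first upper bound, use the parameter $1/l$ in the corollary. For the second, use $\epsilon/2$ in both results. If the hypothesis of the corollary fails, its bound exceeds one and holds for any $l$ orthogonal directions. Finally, let $\delta\to0$. ∎

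The next theorem avoids the square root in (16).

*Theorem 4:* For every cost matrix and every $\delta\in(0,1)$, each of the following can be computed in time polynomial in $m$ and $\log(1/\delta)$.

1) Two complementary groups with crosstalk at most $C\sqrt{\log m}\,(\phi_2+\delta)$.

2) For $2\le l\le m$ and fixed $\epsilon\in(0,1)$, at least $(1-\epsilon)l$ mutually orthogonal groups with crosstalk at most $C_\epsilon\sqrt{\log m\log l}\,(\phi_l+\delta)$.

3) An orthogonal matrix $B$ with $J(B)\le C(J^*+\delta)$, where $J^*$ is the global minimum of $J$.

The first two algorithms are randomized. The third is deterministic.

*Proof:* We have $\log N=O(\log m)$. As before, whenever a hypothesis of Corollary 1 fails, arbitrary orthogonal directions meet the stated bound.

For 1), combine part 1) of the corollary, (G1), and part 2) of the corollary with $r=2$ and parameter $1/2$. This gives two groups. If $P$ is the one of smaller volume, then $\phi(I-P)\le\phi(P)$.

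For 2), put $\epsilon'=\epsilon/3$. The corollary gives $l$ disjoint sets of conductance at most $\psi=20\phi_l+4\delta$. Merge the $\lceil\epsilon'l\rceil$ sets of largest volume with all the uncovered vertices. The cut of the merged set is at most the sum of the other cuts, so its conductance is at most $\psi/\epsilon'$. Thus there is a partition into $l-\lceil\epsilon'l\rceil+1>(1-\epsilon')l$ parts of conductance at most $\psi/\epsilon'$. Apply (G2) with this number of parts, and then part 2) of the corollary, both with parameter $\epsilon'$. At least $(1-\epsilon')^3l\ge(1-\epsilon)l$ groups remain.

Part 3) is proved in the Appendix. ∎

**Implementation Procedure:**

*Step 1)* Whiten the observations, compute $T$, and form $\sigma$.

*Step 2)* Starting from the bank used in (11), double and prune $\lceil\log(m/\delta)/\log(9/8)\rceil$ times.

*Step 3)* Form the graph of the bank, and apply (G1), (G2) or (G3).

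*Step 4)* Convert the vertex sets into projectors by Corollary 1. Take orthonormal bases of their ranges, and of any remaining subspace, as the rows of $B$.

Any better algorithm for graph conductance can be used in Step 3. Conversely, a better ratio in Theorem 4, part 1), would give a better ratio for graphs.

*Theorem 5:* Let $H$ be a weighted graph on $m$ vertices, without loops or isolated vertices. For each of Costs A and B, there is an explicit mixture with $m$ sensors and $O(m^2)$ sources such that, for $2\le l\le m$,

$$\phi_l(H)/252\le\phi_l\le\phi_l(H),\qquad \lambda_l\le\nu_l(H). \tag{17}$$

From any $l$ orthogonal groups of crosstalk at most $\psi$, one can compute $l$ disjoint sets in $H$ of conductance at most $252\psi$.

*Proof:* Let $H$ have weights $g_{ij}$ and degrees $d_i$, and put $u_{ij}^\pm=(e_i\pm e_j)/\sqrt2$. For Cost B, take

$$T=\sum_id_ie_i^{\otimes4}+\sum_{i<j}\sum_\pm g_{ij}(u_{ij}^\pm)^{\otimes4}.$$

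For Cost A, take the symmetric tensor whose only nonzero entries, up to permutation, are $T_{iiii}=2\sqrt{d_i}$ and $T_{iijj}=\sqrt{g_{ij}}$. It is a signed combination of the same fourth powers.

Any combination $\sum_kc_ku_k^{\otimes4}$ is a positive multiple of the cumulant tensor of a white mixture. To see this, use columns $\theta|c_k|^{1/4}u_k$ with $\theta$ small, sources of kurtosis $\operatorname{sign}c_k$, and $m$ Gaussian sources that complete the covariance to $I$.

We omit the normalization of $\sigma$, which cancels. For Cost A, $\rho=7\operatorname{diag}(d_i)$ and $\beta(e_ie_i^T,e_je_j^T)=2g_{ij}$ for $i\ne j$. For Cost B, these are $2\operatorname{diag}(d_i)$ and $g_{ij}/2$. So the coordinate bank has the conductances and Rayleigh quotients of $H$, multiplied by $2/7$ or $1/4$. Restricting to diagonal matrices gives both upper bounds in (17).

In both cases,

$$\mathcal E(M)\ge\sum_{i\ne j}d_iM_{ij}^2.$$

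For Cost B, keep only the terms $d_ie_i^{\otimes4}$. For Cost A, write $\mathcal E(M)=\frac12\sum_{k,h}\|MT^{kh}-T^{kh}M\|_F^2$, where $T^{kh}=T(\cdot,\cdot,e_k,e_h)$. Keep only the diagonal matrices $T^{kk}$, and use $T_{iiii}-T_{jjii}\ge\sqrt{d_i}$.

Let $D$ be the diagonal part of $M$. Then $\|M-D\|^2\le7\mathcal E(M)$. For the coordinate bank, (7) therefore gives

$$e(M)\le\operatorname{tr}[\sigma(M^{(1)}-D^{(2)})^2]\le4\mathcal E(M)+2\|M-D\|^2\le18\mathcal E(M).$$

The first inequality in (14) holds for every bank. If $\psi\le1/72$, it gives, as in Corollary 1, disjoint sets of conductance at most $72\psi$ in the graph of this bank. For Cost A, their conductance in $H$ is at most $252\psi$. For Cost B, the constants $7$ and $18$ improve to $2$ and $8$, and the bound is $128\psi$. If $\psi>1/72$, singletons suffice. ∎

By (17), every graph on which the bound $\sqrt{\nu_l\log l}$ is tight gives a mixture on which the last inequality of (16) is tight up to a constant. Such graphs are given in [16].

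## V. EXAMPLES

The three examples below are worked analytically.

*1) Example 1 (the mixing matrix need not be recoverable):* Let $m=2$. Take $n\ge3$ sources of equal power and equal nonzero kurtosis, at angles $\theta+k\pi/n$. The tensor $T$ does not depend on $\theta$, so it does not determine $A$. For Cost B,

$$\beta(X,Y)=\tfrac18(\operatorname{tr}X\operatorname{tr}Y+2\operatorname{tr}XY).$$

Hence $\lambda_2=1/2$, and every single output has crosstalk $1/4$. The lower bound in (16) is attained.

*2) Example 2 (the third factor is necessary):* Joint block diagonalization of an arbitrary family of symmetric matrices also leads to a form $\beta$, but with only two symmetric factors. The family consisting of $I$ gives $\beta(X,Y)=\operatorname{tr}(XY)/m$, so $\mathcal E\equiv0$. For every bank,

$$e(M)=\frac1m\sum_z\Big(|Mv_z|^2-\frac{(v_z^TMv_z)^2}{|v_z|^2}\Big).$$

The sum of $e(M)$ over a $\|\cdot\|$-orthonormal basis of the symmetric matrices is $m(m+1)/2-m$. Thus some $M$ has $e(M)\ge\|M\|^2/3$, and (9) fails for $\delta<1/3$. Theorem 1 depends on the additional symmetry of cumulant tensors.

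*3) Example 3 (rectangular separation is different):* The model of [1], [2] also allows $B$ to have fewer than $m$ rows, and ignores dependence on the discarded directions. Our crosstalk counts that dependence.

To see the difference, take a graph on $m$ vertices. Let $A$ have a column $e_i$ for each vertex and a column $e_i+e_j$ for each edge. Two outputs have no common source exactly when their rows have disjoint supports with no edge between them. The largest number of nonzero outputs without common sources is therefore the independence number of the graph. For every fixed $\epsilon>0$, this is NP-hard to approximate within $m^{1-\epsilon}$ [24], even when $A$ is known.

## VI. CONCLUSION

For square separation with white outputs, minimizing cumulant crosstalk is a graph partitioning problem, up to absolute constants and an arbitrarily small tolerance. This holds for every mixing matrix and any number of sources, and the graph is computed without estimating the mixing matrix. It gives a spectral test for the number of nearly separable groups and global guarantees for three separation problems.

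The constants and the degree of the polynomial running time are large. We have not optimized them or tested the method numerically. It remains open whether $O(m)$ filters suffice in Theorem 1 if the constant is enlarged.

## APPENDIX
## PROOFS OF THEOREM 2 AND PART 3) OF THEOREM 4

Both proofs use the following lemma. Its proof, by selection and polar decomposition, follows [22].

*Lemma 2:* Given a resolution $(X_i)$ and matrices $R_i\succeq0$, one can compute orthogonal projectors $P_i$ with sum $I$ such that

$$\sum_i\operatorname{tr}R_i(I-P_i)\le4\sum_i\operatorname{tr}R_i(I-X_i).$$

*Proof:* Diagonalize $X_i=\sum_\alpha x_{i\alpha}x_{i\alpha}^T$, with mutually orthogonal vectors for each $i$. The numbers $|x_{i\alpha}|^2$ lie in $[0,1]$ and sum to $m$. Select the $m$ vectors with the largest scores $x_{i\alpha}^TR_ix_{i\alpha}$, and let $X_i'$ be the selected part of $X_i$. Then

$$\sum_i\operatorname{tr}R_iX_i'\ge\sum_{i,\alpha}|x_{i\alpha}|^2\,x_{i\alpha}^TR_ix_{i\alpha}=\sum_i\operatorname{tr}R_iX_i^2. \tag{18}$$

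Let $W$ be the square matrix of selected vectors. Since $WW^T\preceq I$, it has a polar decomposition $W=UD$ with $U$ orthogonal and $0\preceq D\preceq I$. Let $P_i$ project onto the span of the columns of $U$ that carry label $i$.

Fix $i$ and $\xi\in\mathbb R^m$. Let $c$ agree with $W^T\xi$ in the coordinates labeled $i$, and vanish elsewhere. Then $Wc=X_i'\xi$ and $|c|^2=\xi^TX_i'\xi$. Since $(I-D)^2\preceq I-D^2$,

$$|Uc-Wc|^2\le|c|^2-|Wc|^2=\xi^T(X_i'-X_i'^2)\xi.$$

The vector $Uc$ lies in the range of $P_i$. Hence

$$\xi^T(I-P_i)\xi\le|\xi-Uc|^2\le2|\xi-X_i'\xi|^2+2|Wc-Uc|^2\le2\xi^T(I-X_i')\xi.$$

Thus $I-P_i\preceq2(I-X_i')$. Combine this with (18) and $I-X_i^2\preceq2(I-X_i)$. ∎

*Proof of Theorem 2:* 1) Write $f_i=f_{P_i}$. These functions are nonnegative and their sum is at most one, so the sets $S_i$ are disjoint. By (8), $e(P_i)=\sum_zp_zf_i(z)(1-f_i(z))$. Therefore

$$\Delta(P_i,V_{S_i})=\sum_zp_z\min\{f_i(z),1-f_i(z)\}\le2e(P_i).$$

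Since $\mathcal E(P_i)=\operatorname{cut}(P_i)$ and $\|P_i\|^2=\operatorname{vol}(P_i)$, Theorem 1 gives (14).

If $\sum_iP_i=I$, assign each $z$ instead to part $i$ with probability $f_i(z)$. The expected value of $\Delta(P_i,V_{S_i})$ is $2e(P_i)$, so some assignment satisfies the weighted inequality.

2) We first separate the scales of the weights, as in metric labeling [25], and then use Lemma 2 within each scale. Put $X_i=V_{S_i}$. Choose $h_i$, either zero or an integer power of two, with $\omega_i\le h_i^2\le4\omega_i$. Let

$$\Sigma=\sum_ih_i^2\operatorname{cut}(X_i),\qquad X^h=\sum_{i:\,h_i=h}X_i,\qquad M=\sum_hhX^h,$$

where $h$ runs over the values that occur. Expanding $\sum_h(hI-M)X^h(hI-M)\succeq0$ gives $M^2\preceq\sum_hh^2X^h$.

Draw an eigenvalue $t$ of $M$ and two labels $h,h'$ from $(X^h)$. Then $\mathbb Et^2\le\mathbb Eh^2$ and $\mathbb E\,th=\beta(M,M)=\mathbb E\,hh'$. Hence

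$$\mathbb E(t-h)^2\le\mathbb E(h-h')^2\le2\sum_hh^2\operatorname{cut}(X^h)\le2\Sigma.$$

Round $t$ to the nearest occurring value $\hat t$, so that $|\hat t-h|\le2|t-h|$. Let $Q^h$ be the spectral projector of $M$ for the eigenvalues rounded to $h$. Two distinct occurring values $a,b$ satisfy $a^2+b^2\le5(a-b)^2$. Consequently,

$$\sum_hh^2\Delta(Q^h,X^h)=\mathbb E\big[(\hat t^2+h^2)\mathbf 1_{\hat t\ne h}\big]\le40\Sigma. \tag{19}$$

Fix $h$, write $Q=Q^h$, and let sums over $i$ run over $h_i=h$. The matrices $QX_iQ$ have sum at most $Q$. Add the remainder to one of them to obtain a resolution of the range of $Q$. Apply Lemma 2 there, with $R_i=Q\Psi(X_i,I)Q$. It gives projectors $P_i$ with sum $Q$ and

$$\sum_i\beta(Q-P_i,X_i)\le4\sum_i\beta(Q(I-X_i)Q,X_i).$$

Writing $Q=I-(I-Q)$ shows that $Q(I-X_i)Q\preceq2(I-X_i)+2(I-Q)$. So the right side is at most $8\sum_i\operatorname{cut}(X_i)+8\Delta(Q,X^h)$. It follows that

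$$\sum_i\Delta(P_i,X_i)=\Delta(Q,X^h)+2\sum_i\beta(Q-P_i,X_i)\le17\Delta(Q,X^h)+16\sum_i\operatorname{cut}(X_i).$$

Multiply by $h^2$, sum over $h$, and use (19). The total is at most $696\Sigma\le2784\sum_i\omega_i\operatorname{cut}(X_i)$, where the last sum is over all $i$. This proves (15). ∎

*Proof of Theorem 4, part 3):* Let $P_1,\dots,P_m$ be the rank-one projectors of a minimizer of $J$. They are used only in the analysis. Put $\eta=5J^*+\delta$ and $f_i=f_{P_i}$, and let $i(z)$ maximize $f_i(z)$. Since $\sum_if_i=1$, Theorem 1 gives

$$\sum_zp_z\big(1-f_{i(z)}(z)\big)\le\sum_zp_z\Big(1-\sum_if_i(z)^2\Big)=\sum_ie(P_i)\le\eta. \tag{20}$$

Call $z$ *good* if $f_{i(z)}(z)>15/16$. The other vertices have total degree at most $16\eta$.

The matrices $L_z=\Psi(V_z,I)/p_z$ are computable and positive semidefinite. They have trace one and satisfy $\operatorname{tr}(P_iL_z)=f_i(z)$. For good $z$,

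$$\|L_z-P_{i(z)}\|_F^2\le2-2f_{i(z)}(z)<1/8.$$

Form an auxiliary graph by joining $z$ and $z'$ when $\|L_z-L_{z'}\|_F\le1/\sqrt2$. Distinct $P_i$ are at distance $\sqrt2$, so two good vertices are joined exactly when $i(z)=i(z')$. Every induced path on three vertices therefore contains a vertex that is not good.

The local-ratio algorithm [26] finds a set $Z$ that meets all these paths and has at most three times the least possible total degree. Thus $Z$ has total degree at most $48\eta$. Removing $Z$ leaves disjoint cliques. These cliques and $Z$ form a partition $(S_j)$.

For the analysis, give the name $S_i$ to the clique that contains the remaining good vertices with $i(z)=i$, and let $S_i$ be empty if there are none. Give all other parts indices $j>m$, and set $P_j=0$ for those indices.

By (20), labels drawn from $(P_j)$ and $(V_{S_j})$ differ with probability at most $\eta+16\eta+48\eta=65\eta$. Drawing a third label shows that $\sum_j\operatorname{cut}(V_{S_j})\le130\eta$.

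Apply Lemma 2 with $X_j=V_{S_j}$ and $R_j=\Psi(V_{S_j},I)$. It gives a resolution by projectors $(Q_j)$ whose label differs from that of $(V_{S_j})$ with probability at most $520\eta$. Its label therefore differs from that of $(P_j)$ with probability at most $\eta'=585\eta$. Hence

$$\sum_j\operatorname{cut}(Q_j)\le\sum_j\Delta(Q_j,P_j)\le2\eta'. \tag{21}$$

For projectors, $\Delta(Q,P)=\operatorname{tr}[\sigma(Q^{(1)}-P^{(2)})^2]$. Writing $Q^{(1)}-P^{(1)}=(Q^{(1)}-P^{(2)})+(P^{(2)}-P^{(1)})$ and using Lemma 1 gives

$$\|Q-P\|^2\le2\Delta(Q,P)+2\Delta(P,P)\le6\Delta(Q,P). \tag{22}$$

In the range of each nonzero $Q_j$, take an orthonormal eigenbasis of $Q_j\rho Q_j$. These vectors are the rows of $B$. Call one vector of largest eigenvalue in each range *leading*.

The other vectors in the range of $Q_j$ have total volume equal to the sum of the squared singular values of $Q_j\rho^{1/2}$ after the first. Since $P_j\rho^{1/2}$ has rank at most one, the Eckart–Young theorem bounds this sum by

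$$\|(Q_j-P_j)\rho^{1/2}\|_F^2=\|Q_j-P_j\|^2.$$

By (21) and (22), all nonleading vectors together have volume at most $12\eta'$.

Finally, $J(B)$ is the probability that two labels drawn from $(b_ib_i^T)$ differ. If they differ, then they belong to different $Q_j$ or one of them is nonleading. Thus $J(B)\le2\eta'+24\eta'\le C(J^*+\delta)$. ∎
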